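# On the worst-case welfare loss of the European entry-exit gas market with market power

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much welfare can be lost in the four-level model of the European entry-exit gas market with a monopolistic seller when technical capacities are chosen optimally. We consider linear demand and passive networks of arbitrary topology with Weymouth flows, $k$ entries, and $m$ exits. Network operation is assumed to be costless, and a parameter measuring the disparity of pressure and flow bounds is treated as a constant. If demand intercepts agree within each price group, the worst-case ratio of first-best to entry-exit welfare is $\Theta(k^{1/3}m^{2/3})$ for $k\le m$ and $\Theta(\sqrt{km})$ for $k\ge m$. It is $\Theta(\min\{k,m\})$ if capacities may be reset in every period. The same orders hold under perfect competition. With arbitrary intercepts and a uniform price, market power raises the two ratios to $\Theta(m)$ and $\Theta(k\log m)$, provided that $k\le m^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

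**Keywords** Multilevel optimization · Gas markets · Market power · Efficiency loss · Potential-based flows

**Mathematics Subject Classification** 91B24 · 91B74 · 90C26 · 90C35

## 1 Introduction

In Europe, gas is traded without reference to the pipelines that carry it. The transmission system operator (TSO) publishes a technical capacity for every entry and exit. Traders nominate balanced quantities within these limits, and the TSO has to route the result. Since one number per node is a crude description of what a network can transport, some capacity stays idle. The authors of [8] asked how large this inefficiency is and which changes of the design would reduce it. In [7], Grimm et al. added a monopolistic seller that charges one price per group of exits. Assuming equal demand intercepts within each group, they reduced their four-level model to a single level and solved instances with up to 11 nodes.

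We answer the efficiency question for this model in the worst case over all passive networks and all time horizons. Network operation is taken to be costless, and the disparity $\kappa$ of the physical bounds (Sect. 2.3) is taken to be bounded. Table 1 summarizes the results for networks with fewer entries than exits.

**Table 1** Worst-case ratio of first-best to entry-exit welfare for $k$ entries and $m$ exits under Assumptions 2.1 and 2.3, with $\kappa$ bounded and $\varepsilon>0$ fixed

| | Equal intercepts within price groups ($k\le m$) | Arbitrary intercepts, uniform price ($k\le m^{1-\varepsilon}$) |
|---|---|---|
| Fixed capacities | $\Theta(k^{1/3}m^{2/3})$ | $\Theta(m)$ |
| Capacities reset in every period | $\Theta(k)$ | $\Theta(k\log m)$ |

The table allows three conclusions about the worst case. First, with equal intercepts, a factor $k$ is due to trading at a single marketplace and a further factor $(m/k)^{2/3}$ is due to fixing capacities in advance. Second, the assumption of equal intercepts has economic content. With it, monopoly and competition lose the same order of welfare, and without it they do not. Perfect price discrimination always satisfies the assumption, which supports the numerical observation in [7] that discrimination tends to raise welfare. Third, a TSO that can reset capacities can also use them to discipline the seller, so that market power costs only a logarithmic factor.

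Three strands of the literature are relevant. The first concerns the entry-exit system itself. Its inefficiency is discussed by means of examples in [10] and is computed for particular instances in [4], with linear physics and competitive traders. Checking capacities for feasibility is coNP-hard [16], and optimizing them is NP-hard [15]. We are not aware of an earlier welfare guarantee for general networks, with or without market power.

The second strand concerns monopoly pricing. Concave demand is known to limit the efficiency loss [2, 3], and Lemma 4.1(b) is a version of this fact. The idea of reshaping demand to induce a lower price appears in [6] and, through the exclusion of consumers, in [13]. In Lemma 4.4 we apply it with capacities as the only instrument.

The third strand supplies tools. The comparison principle for gas flows [17] and the metric property of nonlinear resistances [9] are known, and truncation and obstacle arguments are classical in nonlinear potential theory [11]. We include the short proofs that we need. Lemma 3.4 adapts the recursive resistance clustering of [1] to nonlinear flows; see [14] for recent nested partitions of linear networks. Our main technical contributions are the covering theorem in Proposition 4.2 and the decomposition theorem in Proposition 4.3.

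Section 2 states the model and the results. Section 3 constructs capacities that are always feasible. The guarantees are proved in Sect. 4 and the lower bounds in Sect. 5, and Sect. 6 concludes.

## 2 The four-level model and the main results

The network is a weakly connected digraph $G=(V,E)$ with $k\ge1$ entries $V_+$, $m\ge1$ exits $V_-$, and possibly inner nodes. The set $T$ of periods is finite. Entry $s$ has variable cost $c_s>0$. Exit $u$ has inverse demand $P_{u,t}(\xi)=a_{u,t}-b_{u,t}\xi$ with $a_{u,t},b_{u,t}>0$, and demand $D_{u,t}(\pi)=\max\{0,(a_{u,t}-\pi)/b_{u,t}\}$. The exits are partitioned into price groups $V_i$.

We write $y(A)=\sum_{v\in A}y_v$ and $|y|$ for the sum of all entries of a nonnegative array $y$. The $v$th unit vector is $e_v$. A *nomination* is a vector $q\ge0$ on $V_+\cup V_-$ with $q(V_+)=q(V_-)$. Its surplus in period $t$ is
$$\mathcal W_t(q)=\sum_{u\in V_-}\int_0^{q_u}P_{u,t}(\xi)\,\mathrm d\xi-\sum_{s\in V_+}c_sq_s .$$

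### 2.1 Level (i): technical capacities

The TSO maximizes the total surplus. It chooses capacities $K\ge0$, positive at the exits, and booking fees at the entries that exactly recover its costs.

**Assumption 2.1** Transport costs and fixed network costs are zero.

Cost recovery then means that every entry has a zero fee or a zero booking. In the second case, the same nominations arise with a zero fee and $K_s=0$. We can therefore drop fees and bookings, and the market separates by period. The assumption isolates the loss caused by congestion and market power.

### 2.2 Levels (ii) and (iii): the seller and the buyers

An *outcome* in period $t$ consists of prices $\pi_i$ and a nomination $q\le K$ with $q_u=\min\{K_u,D_{u,t}(\pi_i)\}$ for $u\in V_i$. The seller chooses an outcome that maximizes $\sum_i\pi_iq(V_i)-\sum_sc_sq_s$. We denote the optimal profit by $\Pi_t(K)$. Prices may be restricted to $[0,\max_u a_{u,t}]$.

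The seller can shift production between entries, and it can reduce sales by raising a price. Optimal outcomes thus satisfy:

**(O)** If $q_s>0$, then all strictly cheaper entries are at capacity, and every group with positive sales pays at least $c_s$.

The next assumption is the one used in [7]. We impose it only where stated.

**Assumption 2.2** In every period, the intercepts $a_{u,t}$ agree within each price group.

### 2.3 Level (iv): transport

A nomination is *transportable* if it is realized by flows $f_e\in[q_e^-,q_e^+]$ and pressures $p_v\in[p_v^-,p_v^+]$ with $p_u^2-p_v^2=\Lambda_ef_e|f_e|$ for all $e=(u,v)\in E$, where $\Lambda_e>0$. Put
$$\Delta^+=\max_v(p_v^+)^2-\min_v(p_v^-)^2,$$
$$\Delta^-=\min\Big\{\min_v(p_v^+)^2-\max_v(p_v^-)^2,\ \min_e\Lambda_e\min\{q_e^+,-q_e^-\}^2\Big\}.$$

**Assumption 2.3** We have $q_e^-<0<q_e^+$ for all arcs, $\Delta^->0$, and $\Delta^+<\infty$.

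Let $\kappa=\sqrt{\Delta^+/\Delta^-}\ge1$. Then $\kappa=1$ if the pressure bounds are uniform and imply the flow bounds. The 6-node network of [7] has $\kappa<2$.

As in [7], only the realized nominations have to be transportable, and ties are broken in favor of the TSO. Let $W^{\rm fix}$ be the supremum of the resulting welfare. Let $W^{\rm var}$ be the supremum if $K$ may depend on $t$. The first-best welfare $W^{\rm FB}$ is the sum over $t$ of the maximum of $\mathcal W_t$ over all transportable nominations. We call $K$ *robust* if every nomination $q\le K$ is transportable, which is the stricter requirement of [8].

### 2.4 Main results

Let $\Phi=\max\{k^{1/3}m^{2/3},\sqrt{km}\}$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

**Theorem 2.4** *Suppose Assumptions 2.1 and 2.3 hold. Then the following is true for all networks, horizons, and price groups, even if the TSO may only use robust capacities.*

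*(a) Under Assumption 2.2, $W^{\rm FB}\le480\,\kappa\,\Phi\,W^{\rm fix}$.*

*(b) Under Assumption 2.2, $W^{\rm FB}\le O(\kappa\min\{k,m\})\,W^{\rm var}$.*

*(c) For arbitrary intercepts, $W^{\rm FB}\le O\big(\kappa(m+k\log(k+m))\big)\,W^{\rm fix}$.*

*(d) For arbitrary intercepts, $W^{\rm FB}\le O(\kappa\min\{k,m\}\log(2m))\,W^{\rm var}$.*

**Theorem 2.5** *For all $k$ and $m$, there are instances on trees with $\kappa=1$ and $W^{\rm FB}>0$ that satisfy Assumptions 2.1 and 2.3 and for which*

*(a) $W^{\rm FB}\ge\Omega(\Phi)\,W^{\rm fix}$, with Assumption 2.2 and any prescribed price groups;*

*(b) $W^{\rm FB}\ge\Omega(\min\{k,m\})\,W^{\rm var}$, with Assumption 2.2 and any prescribed price groups;*

*(c) $W^{\rm FB}\ge\Omega(m)\,W^{\rm fix}$, with a uniform price;*

*(d) $W^{\rm FB}\ge\Omega(k\log(2m/k))\,W^{\rm var}$, with a uniform price, if $k\le m$.*

Parts (a) and (b) also hold under perfect competition; see Corollary 5.1.

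## 3 Safe technical capacities

### 3.1 Potentials and resistances

Dividing all $\Lambda_e$ by $\Delta^+$, we may assume $\Delta^+=1$. For $\psi\in\mathbb R^V$ and $e=(u,v)$, write $\nabla_e\psi=\psi_u-\psi_v$. Let $d(\psi)$ be the vector of net outflows of the flow $f_e=\operatorname{sgn}(\nabla_e\psi)\sqrt{|\nabla_e\psi|/\Lambda_e}$. The energy
$$\mathcal E(\psi)=\sum_{e\in E}\Lambda_e^{-1/2}|\nabla_e\psi|^{3/2}$$
has gradient $\frac32d(\psi)$.

Every load vector $d$ with $d(V)=0$ equals $d(\psi)$ for a *potential* $\psi$ that is unique up to a constant; see [5]. The function $\operatorname{osc}(d)=\max\psi-\min\psi$ is even, continuous, and homogeneous of degree two. A nomination defines the load $q$ on $V_+$ and $-q$ on $V_-$, and we write $\operatorname{osc}(q)$ accordingly.

Transportable nominations satisfy $\operatorname{osc}(q)\le1$, and $\operatorname{osc}(q)\le\kappa^{-2}$ implies transportability. We call $K$ *safe* if $\operatorname{osc}(q)\le1$ for all nominations $q\le K$. In this case, $K/\kappa$ is robust.

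Let $R(u,v)=\psi_u-\psi_v$ for the potential of $e_u-e_v$, and let $\operatorname{diam}X=\max_{u,v\in X}R(u,v)$. For disjoint node sets, define
$$\operatorname{cap}(A,B)=\min\{\mathcal E(\varphi):\varphi=1\text{ on }A,\ \varphi=0\text{ on }B\}.$$
This function is symmetric and monotone in both sets.

**Lemma 3.1** *Let $\psi$ be the potential of $d$.*

*(a) If $X\neq\emptyset$ and $d\le d(\theta)$ outside $X$, then $\psi-\theta$ attains its maximum on $X$. In particular, if $d\ne0$, then $\psi$ is maximal at an injecting node and minimal at a withdrawing node.*

*(b) If the total injection is at most $F$, then $\psi_u-\psi_v\le F^2R(u,v)$. Moreover, $R$ is a metric.*

*(c) If $\alpha<\beta$ and the nodes with $\psi_v>\alpha$ inject at most $F$, then $\operatorname{cap}(\{\psi\ge\beta\},\{\psi\le\alpha\})\le F/\sqrt{\beta-\alpha}$.*

*(d) Let $\operatorname{osc}(d)\le1$, and decompose the flow into paths from injecting to withdrawing nodes. For any arc lengths $\ell\ge0$, the paths of length at least $1$ carry at most $\sum_e\Lambda_e^{-1/2}\ell_e^{3/2}$. In particular, the paths from $A$ to $B$ carry at most $\operatorname{cap}(A,B)$.*

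**Proof** (a) Suppose the set $M$ of maximizers misses $X$. On every arc between $M$ and $V\setminus M$, the flow out of $M$ is strictly larger under $\psi$ than under $\theta$. This contradicts $d(M)\le d(\theta)(M)$.

(b) Move all injections to $u$, and then move all withdrawals to $v$. By (a), neither step decreases $\psi_u-\psi_v$. Applying this bound to both terms of $(\psi_u-\psi_w)+(\psi_w-\psi_v)$ for $d=e_u-e_v$ gives the triangle inequality.

(c) Let $\theta$ be $\psi-\alpha$ truncated to $[0,\beta-\alpha]$. Then
$$\mathcal E(\theta)\le\sum_ef_e\nabla_e\theta=\sum_vd_v\theta_v\le(\beta-\alpha)F.$$
Now use $\theta/(\beta-\alpha)$ as a test function.

(d) The flow runs downhill, so it is acyclic and $\sum\Lambda_ef_e^2\le1$ along each path. By Hölder's inequality, a path of length at least $1$ satisfies $1\le\sum\Lambda_e^{-1/2}\ell_e^{3/2}/|f_e|$, where the sum runs over its arcs. Multiply by the amount on the path and sum over these paths. For the last claim, take $\ell_e=|\nabla_e\varphi|$. ∎

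Parts (c) and (d) give $\operatorname{cap}(u,v)=R(u,v)^{-1/2}$. A *trade* is a matrix $x\ge0$ on $V_+\times V_-$ with $x(A,B)\le\operatorname{cap}(A,B)$ for all $A\subseteq V_+$ and $B\subseteq V_-$. By (d), the path decomposition of a transportable nomination defines a trade. Every smaller nonnegative matrix is also a trade.

### 3.2 Pools and stars

**Lemma 3.2** *Let $d$ have total injection at most $F$, and let $X\neq\emptyset$. If $0\le d\le d(\theta)$ outside $X$, or $d(\theta)\le d\le0$ outside $X$, then*
$$\operatorname{osc}(d)\le\max\theta-\min\theta+F^2\operatorname{diam}X.$$

**Proof** By symmetry, consider the first case. By Lemma 3.1(a), $\psi-\theta$ is maximal at some $v\in X$, and $\psi$ is minimal at some $v'\in X$. Hence $\max\psi-\psi_v\le\max\theta-\min\theta$, and $\psi_v-\psi_{v'}\le F^2\operatorname{diam}X$ by Lemma 3.1(b). ∎

Lemmas 3.1(a), 3.1(b), and 3.2 show that the following vectors are safe. All unspecified capacities are zero.

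- A *pool* of size $M$ has capacity $M$ at one entry $s$ and at any number of exits $u$ with $\operatorname{cap}(s,u)\ge M$.
- An *out-star* has capacities $y$ at the exits and $|y|$ at one entry $s$, where $\operatorname{osc}(|y|e_s-y)\le1$.
- An *in-star* has capacities $y$ at the entries and $|y|$ at each exit of a set $X$, where $\operatorname{osc}(y-|y|e_z)+|y|^2\operatorname{diam}X\le1$ for some $z\in X$.

Stars are obtained by dividing the available pressure range among nested sets.

**Lemma 3.3** *Let $\emptyset\ne A_1\subseteq\dots\subseteq A_J\subseteq V\setminus\{z\}$, and let $\delta_1,\dots,\delta_J>0$ sum to $1$. Then there is $y\ge0$ supported on $A_J$ with $\operatorname{osc}(y-|y|e_z)\le1$ and*
$$y(A_j)\ge\sqrt{\delta_j}\operatorname{cap}(A_j,z)\quad\text{for all }j .$$
*Moreover, $|y|\le\operatorname{cap}(A_J,z)$, and the potential satisfies $\psi\ge\psi_z+1$ on $A_1$.*

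**Proof** Put $h_v=\sum_{j:\,v\in A_j}\delta_j$. Minimize $\mathcal E(\psi)$ subject to $\psi_z=0$ and $\psi\ge h$ on $A_J$. By the KKT conditions, $d(\psi)=y-|y|e_z$, where $y\ge0$ is supported on the nodes of $A_J$ with $\psi_v=h_v$. Lemma 3.1(a) gives $0\le\psi\le1$.

Let $\alpha=\delta_{j+1}+\dots+\delta_J$. Then $\psi\ge\alpha+\delta_j$ on $A_j$, and all injecting nodes with $\psi_v>\alpha$ lie in $A_j$. The lower bound on $y(A_j)$ thus follows from Lemma 3.1(c). The upper bound on $|y|$ follows from Lemma 3.1(d). ∎

### 3.3 A hierarchy of clusters

Put $M_X=1/(2\sqrt{\operatorname{diam}X})$, with $M_X=\infty$ for singletons.

**Lemma 3.4** *For every nonempty $N\subseteq V$, there is a binary tree of sets, called clusters, with root $N$ and singleton leaves, such that the following holds. Each cluster $X$ has a territory $Z(X)\supseteq X$, and $Z(N)=V$. The children $X_1,X_2$ of $X$ partition $X$, and their territories partition $Z(X)$. Finally, there are numbers $\omega_X\in[8,8|N|]$ for the non-singleton clusters with*
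$$\operatorname{cap}(X_1,Z(X_2))+\operatorname{cap}(X_2,Z(X_1))\le2\omega_XM_X,\qquad\sum_X\omega_X\le56|N|. \tag{1}$$

**Proof** To split $X$, send a unit flow between two of its nodes at distance $\operatorname{diam}X$, and sort $X$ by potential. The gaps between consecutive potentials sum to $\operatorname{diam}X$. Let $\nu_i=\min\{i,|X|-i\}$. Since $\sum_i\nu_i^{-3/2}<8$, for some $i$ the $i$th gap is at least $\operatorname{diam}X/(8\nu_i^{3/2})$.

Split $X$ and $Z(X)$ at the midpoint of this gap. By Lemma 3.1(c), each capacity in (1) is at most $4\nu_i^{3/4}/\sqrt{\operatorname{diam}X}$. We can thus take $\omega_X=8\nu_i^{3/4}$.

Charge $8\nu_i^{-1/4}$ to each node of the smaller child. Going up the tree, the sizes $\nu_i$ for which a given node is charged at least double each time. Its total charge is therefore at most $8\sum_{j\ge0}2^{-j/4}<56$. ∎

## 4 Welfare guarantees

### 4.1 The response of the seller

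Let $S_t(K)$ be the maximum of $\mathcal W_t(q)$ over all nominations $q\le K$. It is the area between the supply and demand curves:
$$S_t(K)=\int_0^\infty\min\Big\{\sum_{s:\,c_s\le\lambda}K_s,\ \sum_{u\in V_-}\min\{K_u,D_{u,t}(\lambda)\}\Big\}\,\mathrm d\lambda. \tag{2}$$
By concavity, $S_t(K/\kappa)\ge S_t(K)/\kappa$.

**Lemma 4.1** *(a) Let $q\le K$ be a nomination, and let $\pi$ be prices at which each group $V_i$ would buy at least $q(V_i)$ under the capacities $K$. Then $\Pi_t(K)\ge\sum_i\pi_iq(V_i)-\sum_sc_sq_s$. In particular, $\Pi_t(K')\ge\tau\Pi_t(K)$ if $K'\ge\tau K$ and $\tau\in[0,1]$.*

*(b) Under Assumption 2.2, $\Pi_t(K)\ge S_t(K)/2$.*

*(c) If $\kappa K$ is safe and every choice of optimal outcomes for $K$ has welfare at least $W$, then $W^{\rm fix}\ge W$, even if only robust capacities are allowed.*

**Proof** (a) Raise each price until the group buys exactly $q(V_i)$. For the second claim, scale an optimal nomination by $\tau$.

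(b) The demand $\sum_{u\in V_i}\min\{K_u,D_{u,t}(\pi)\}$ is concave for prices below the common intercept. Hence the highest price $h_i(Q)$ up to that intercept at which the group buys $Q$ units is concave in $Q$. The gross surplus of any $Q$ units in the group is at most $\int_0^Qh_i\le Qh_i(Q/2)$. If $q$ attains $S_t(K)$, apply (a) to $q/2$ with the prices $h_i(q(V_i)/2)$.

(c) The only issue is that exit capacities must be positive. Replace $K$ by $(1-\varepsilon)K$, and raise the exit capacities so little that $\kappa$ times the new vector is still safe. By (a), accumulation points of optimal outcomes for $\varepsilon\to0$ are optimal outcomes for $K$. The claim follows because the surplus is continuous. ∎

Buyers obtain a nonnegative surplus, so the welfare of an outcome is at least the profit. Consequently,
$$W^{\rm fix}\ge\frac1\kappa\sum_{t\in T}\Pi_t(K)\quad\text{for every safe }K. \tag{3}$$

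### 4.2 Fixed capacities

Order the entries as $s_1,\dots,s_k$ by nondecreasing cost, and let $V_+^i=\{s_1,\dots,s_i\}$. For a trade $x$ with sources in $V_+^i$, define
$$\operatorname{val}_i(K,x)=\min\Big\{K(V_+^i),\ \sum_{u\in V_-}\min\{K_u,x(V_+,u)\}\Big\}.$$
A finite family of capacity vectors $K$ with weights $w_K\ge0$ *covers* $x$ if $\sum_Kw_K\operatorname{val}_i(K,x)\ge|x|$. Since $\operatorname{val}_i$ is monotone in $x$, we may split a trade into parts and cover each part by its own subfamily.

**Proposition 4.2** *There is a family of safe vectors of total weight at most $240\,\Phi$ that covers, for every $i$, every trade with sources in $V_+^i$. It depends only on the network and on the order of the entries.*

**Proof** A pool of size $M$ and weight $w\ge1$ covers any part of volume at most $wM$, provided that it contains the exits of the part and that its entry precedes or equals every source of the part. We use this repeatedly.

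**Case $k\le m$.** Apply Lemma 3.4 to $V_+$, and let $s_X$ be the first entry of $X$. For an exit $u$, the clusters whose territories contain $u$ form a chain from the root to a leaf. Let $X(u)$ be the first cluster $X$ on this chain with $R(s,u)>2\operatorname{diam}X$ for all $s\in X$. It exists because the leaf qualifies. Call a pair $(s,u)$ *near* if $s\in X(u)$ and *far* otherwise.

*Far pairs.* Assign a far pair $(s,u)$ to the last cluster $X$ on the chain of $u$ that contains $s$. This cluster precedes $X(u)$. Thus $R(s',u)\le3\operatorname{diam}X$, and hence $\operatorname{cap}(s',u)\ge M_X$, for all $s'\in X$.

Moreover, $s$ lies in one child of $X$ and $u$ lies in the territory of the other. By (1), the pairs assigned to $X$ have volume at most $2\omega_XM_X$. The pool of size $M_X$ at $s_X$ with weight $2\omega_X$ covers them. These pools have total weight at most $112k$.

*Near pairs.* Let $g_u=\operatorname{cap}(X(u),u)$, which bounds the near volume into $u$. Send a unit flow from $s\in X(u)$ to $u$. All potentials on $X(u)$ exceed that of $u$ by at least $R(s,u)-\operatorname{diam}X(u)\ge R(s,u)/2$. By Lemma 3.1(c),
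$$\operatorname{cap}(s,u)\le g_u\le2\operatorname{cap}(s,u)\quad\text{for all }s\in X(u). \tag{4}$$

Fix an entry $s$ and a set $U$ of exits that are near to $s$. For $j\in\mathbb Z$, let
$$U_j=\{u\in U:2^j\le g_u/2<2^{j+1}\},\qquad p_j=2^{-j}\operatorname{cap}(s,U_j),\qquad p(s,U)=\sum_jp_j .$$
By (4), $p_j\ge1$ whenever $U_j\neq\emptyset$. Pools at $s$ of sizes $2^j$ and weights $p_j$ therefore cover every trade from $s$ to $U$, with total weight $p(s,U)$.

If this weight is large, there is a good out-star. Apply Lemma 3.3 with $z=s$ to the sets $A_j=\bigcup_{l\le j}U_l$ and the numbers $\delta_j=p_j^2/\|p\|_2^2$, where $j$ runs over the nonempty classes. We obtain an out-star $y$ supported on $U$ with $2^{-j}y(A_j)\ge p_j^2/\|p\|_2$. Summing over $j$ gives
$$\sqrt{p(s,U)}\le\|p\|_2\le\sum_j2^{-j}y(A_j)\le8\sum_u\frac{y_u}{g_u}. \tag{5}$$
In addition, $y_u\le g_u$ by Lemma 3.1(d).

We now combine both options greedily. Start with residuals $r_u=g_u$ and process the entries in order. For entry $s$, start with $w_s=0$, and let $U$ always denote the current set of exits near to $s$ with $r_u>0$. While $p(s,U)>w_s$, add the out-star $y$ from (5) with weight
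$$\tau=\min\Big\{p(s,U)-w_s,\ \min_{u:\,y_u>0}r_u/y_u\Big\},$$
subtract $\tau y$ from $r$, and add $\tau$ to $w_s$. Each iteration shrinks $U$ or ends the loop. At the end, add the pools for the remaining set $U$. Their weight is $p(s,U)\le w_s$.

The value $p(s,U)$ never increases during the loop, and at the start of the last iteration it is at least the final value of $w_s$. By (5), entry $s$ thus decreases $\sum_ur_u/g_u$ by at least $w_s^{3/2}/8$. This sum starts at $m$, so $\sum_sw_s^{3/2}\le8m$. By Hölder's inequality, the weight added is at most
$$2\sum_sw_s\le2k^{1/3}(8m)^{2/3}=8k^{1/3}m^{2/3}.$$

It remains to check coverage. A near pair $(s,u)$ with $s\in V_+^i$ is covered by the pools at $s$, unless $r_u=0$ after $s$ has been processed. In that case, the out-stars at entries of $V_+^i$ satisfy $\sum\tau y_u=g_u$. Let $\xi_u\le g_u$ be the volume of these remaining pairs into $u$. Each such out-star has value
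$$\sum_u\min\{y_u,\xi_u\}\ge\sum_u y_u\xi_u/g_u,$$
so together they cover $\sum_u\xi_u$. The total weight in this case is at most $120\,\Phi$.

**Case $k>m$.** Apply Lemma 3.4 to $V_-$, and fix a node $z_X$ in each cluster $X$. Let $A_X^i=V_+^i\cap Z(X)$. Call $X$ *saturated* at $i$ if $\operatorname{cap}(A_X^i,z_X)>M_X$. Saturation persists as $i$ grows, and leaves are never saturated.

Call $X$ *active* at $i$ if it is not saturated but all its proper ancestors are. For each $i$, the active clusters partition $V_-$ and their territories partition $V$. A pair $(s,u)$ with $s\in V_+^i$ is *inner* if $s$ lies in the territory of the active cluster containing $u$, and *crossing* otherwise.

*Crossing pairs.* For such a pair, there is a saturated cluster $X$ with $u$ in one child and $s$ in the territory of the other. By (1), the pairs belonging to $X$ have volume at most $2\omega_XM_X$.

Let $i_0\le i$ be the first index at which $X$ is saturated. Lemma 3.3 with the single set $A_X^{i_0}$ gives a vector $y$ with $|y|>M_X$. Scaled to $|y|=M_X/2$, it defines an in-star for $X$, because $1/4+1/16\le1$. With weight $4\omega_X$, this in-star covers the pairs belonging to $X$. The total weight is at most $224m$.

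*Inner pairs.* Let $A_1\subset\dots\subset A_{J_X}$ be the distinct nonempty sets $A_X^i$ that occur while $X$ is active. The indices at which $X$ is active form an interval, and each $s_i$ lies in the territory of exactly one cluster active at $i$. As there are fewer than $2m$ clusters, $\sum_XJ_X\le k+2m$.

Apply Lemma 3.3 to the single set $A_j$ and the node $z_X$, and normalize $\psi_{z_X}=0$. The total injection is at most $\operatorname{cap}(A_j,z_X)\le M_X$. Hence $\psi\le1/4$ on $X$, whereas $\psi\ge1$ on $A_j$. Lemma 3.1(c) yields $\operatorname{cap}(A_j,X)\le2\operatorname{cap}(A_j,z_X)$.

Next, apply Lemma 3.3 to the whole chain with $\delta_j=1/J_X$. The resulting vector has $|y|\le M_X$, so $y/2$ defines an in-star for $X$. It satisfies
$$\operatorname{cap}(A_j,X)\le4\sqrt{J_X}\cdot y(A_j)/2\quad\text{for all }j.$$
With weight $4\sqrt{J_X}$, it covers the inner pairs of $X$ whenever $X$ is active. By the Cauchy–Schwarz inequality, these weights sum to at most $4\sqrt{2m(k+2m)}\le10\sqrt{km}$. The total weight in this case is at most $234\,\Phi$. ∎

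**Proof of Theorem 2.4(a)** Let $q$ be first-best in period $t$, with trade $x$. Split each interval $[0,q_u]$ into subintervals of lengths $x_{su}$. Let $x^\lambda_{su}$ be the measure of the points $\xi$ in the subinterval of $s$ that satisfy $c_s\le\lambda<P_{u,t}(\xi)$. Then $\mathcal W_t(q)\le\int_0^\infty|x^\lambda|\,\mathrm d\lambda$.

The matrix $x^\lambda$ is a trade whose sources cost at most $\lambda$, and $x^\lambda(V_+,u)\le D_{u,t}(\lambda)$. Proposition 4.2 and (2) give $\mathcal W_t(q)\le\sum_Kw_KS_t(K)$. The family does not depend on $t$, so one of its members satisfies
$$W^{\rm FB}\le240\,\Phi\sum_{t\in T}S_t(K). \tag{6}$$
Lemma 4.1(b) and (3) complete the proof. ∎

### 4.3 Capacities that are reset in every period

Here, the capacities may be tailored to one nomination. The next result involves no economic data.

**Proposition 4.3** *Every nomination $q$ with $\operatorname{osc}(q)\le1$ can be written as $q=\sum_lw_lq^l$, where each $q^l$ is a nomination that is safe as a capacity vector, $w_l\ge1$, and $\sum_lw_l=O(\min\{k,m\})$.*

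**Proof** Reversing all flows exchanges entries and exits, so it suffices to prove the bound $O(k)$. Let $\psi\in[0,1]^V$ be the potential of $q$. Fix a path decomposition, and let $x$ be its trade.

*Step 1: isolating a set of entries.* We show that for every nonempty $X\subseteq V_+$ there are $U_X\subseteq V_-$ and $\theta\in\mathbb R^V$ such that

1. $\max\theta-\min\theta\le3$;
2. $d(\theta)_u\le-q_u$ for $u\in U_X$, and $d(\theta)_v\le0$ for all other $v\notin X$;
3. $x(X,V_-\setminus U_X)\le32\operatorname{cap}(X,V_+\setminus X)$.

For $X=V_+$, take $\theta=\psi$ and $U_X=V_-$. Otherwise, we lower the pressure at the other entries. Let $\zeta$ minimize
$$B(\zeta)=\tfrac23\big(\mathcal E(\psi-\zeta)-\mathcal E(\psi)\big)+\sum_vd(\psi)_v\zeta_v$$
subject to $\zeta=0$ on $X$ and $\zeta=3$ on $V_+\setminus X$. Then $\theta'=\psi-\zeta$ has the same loads as $\psi$ outside $V_+$. By Lemma 3.1(a), $\theta'\le\psi\le1$.

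Put $\theta=\max\{\theta',-2\}$ and $U_X=\{u\in V_-:\theta'_u>-2\}$. Property 1 is clear. If $v\notin X$ and $\theta'_v>-2$, then $v$ is not an entry, and raising its neighbors can only decrease its outflow. At all other nodes outside $X$, the function $\theta$ is minimal. This proves Property 2.

With $\sigma(\alpha)=\operatorname{sgn}(\alpha)\sqrt{|\alpha|}$, we have
$$B(\zeta)=\sum_e\Lambda_e^{-1/2}\beta(\nabla_e\psi,-\nabla_e\zeta),\qquad\beta(\alpha,z)=\int_0^z\big(\sigma(\alpha+\xi)-\sigma(\alpha)\big)\,\mathrm d\xi\ge0 .$$
The bound $|\sigma(\alpha+\xi)-\sigma(\alpha)|\le\sqrt{2|\xi|}$ gives $\beta(\alpha,z)\le|z|^{3/2}$. Hence the minimizer satisfies $B(\zeta)\le3^{3/2}\operatorname{cap}(X,V_+\setminus X)$. If $0\ne|z|\ge|\alpha|$, then $\sigma$ has slope at least $(8|z|)^{-1/2}$ between $\alpha$ and $\alpha+z$, so $\beta(\alpha,z)\ge|z|^{3/2}/6$.

Set $\ell_e=|\nabla_e\zeta|$ if $|\nabla_e\zeta|\ge|\nabla_e\psi|$, and $\ell_e=0$ otherwise. Along a flow path from $X$ to $V_-\setminus U_X$, the function $\zeta$ rises by at least $2$. The arcs with $\ell_e=0$ account for at most $1$ of this rise, so the path has length at least $1$. By Lemma 3.1(d), these paths carry at most $6B(\zeta)$, which proves Property 3.

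*Step 2: summing over scales.* Apply Lemma 3.4 to $V_+$. For $j\in\mathbb Z$, let $\mathcal P_j$ be the partition of $V_+$ into the maximal clusters of diameter at most $4^{-j}$. For each cluster $Y$ of larger diameter, let $\varphi_Y$ attain $\operatorname{cap}(Y_1,Y_2)\le\omega_Y/\sqrt{\operatorname{diam}Y}$. Give arc $e$ the length $\ell_e=\max_Y|\nabla_e\varphi_Y|$.

Distinct members of $\mathcal P_j$ are then at shortest-path distance at least $1$. The functions $\max\{0,1-2\operatorname{dist}_\ell(X,\cdot)\}$ for $X\in\mathcal P_j$ thus have disjoint supports. On each arc, at most two of them vary, each by at most $2\ell_e$. Using them as test functions gives
$$\sum_{X\in\mathcal P_j}\operatorname{cap}(X,V_+\setminus X)\le6\sum_{Y:\,\operatorname{diam}Y>4^{-j}}\frac{\omega_Y}{\sqrt{\operatorname{diam}Y}}.$$
Multiplying by $2^{-j}$ and summing the geometric series, we obtain
$$\sum_j2^{-j}\sum_{X\in\mathcal P_j}\operatorname{cap}(X,V_+\setminus X)\le12\sum_Y\omega_Y=O(k). \tag{7}$$

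*Step 3: splitting the trade.* For a pair $(s,u)$, follow the members of the partitions $\mathcal P_j$ that contain $s$, from $V_+$ down to $\{s\}$. If $u\in U_X$ for all of these clusters $X$, assign the pair to a part of its own for $s$, and put $Y=\{s\}$. Otherwise, take the first $j$ and $X\in\mathcal P_j$ with $u\notin U_X$. Assign the pair to the part for $X$, and let $Y\ne X$ be the member of $\mathcal P_{j-1}$ containing $X$.

There are at most $3k$ parts. Each has its sources in $Y$ and its exits in $U_Y$. For a part of volume $\xi$, let $w=2\max\{1,\xi\sqrt{\operatorname{diam}Y}\}$, and let $q'$ be the nomination of the part divided by $w$. By Properties 1 and 2 and Lemma 3.2, every nomination below $2q'$ has oscillation at most $3+1$. Hence $q'$ is safe.

For the part of $X\in\mathcal P_j$, Property 3 gives $\xi\sqrt{\operatorname{diam}Y}\le64\cdot2^{-j}\operatorname{cap}(X,V_+\setminus X)$. By (7), the weights sum to $O(k)$. ∎

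**Proof of Theorem 2.4(b)** Decompose a first-best nomination $q$ of period $t$ as in Proposition 4.3. Let $v_u=P_{u,t}(q_u/2)$ be the average value of the gas at $u$. The linear function $q'\mapsto\sum_uv_uq'_u-\sum_sc_sq'_s$ equals $\mathcal W_t$ at $q$ and is at most $\mathcal W_t$ at each $q^l\le q$. Thus one of the safe vectors $K=q^l$ satisfies
$$\mathcal W_t(q)\le O(\min\{k,m\})\,S_t(K). \tag{8}$$
Now apply Lemma 4.1(b) and (3) to each period separately. ∎

### 4.4 Arbitrary intercepts

Without Assumption 2.2, the profit can be much smaller than the available surplus. In a single period, the TSO can counter this by withholding capacity from buyers with a high willingness to pay. Let $H_m=\sum_{j=1}^m1/j$.

**Lemma 4.4** *For every $K$ and $t$, there is $K'\le K$ such that every optimal outcome for $K'$ in period $t$ has surplus at least $S_t(K)/(512H_m)$.*

**Proof** Let $q\ne0$ attain $S_t(K)$, and let $\lambda$ be the largest cost of an entry in use. Every exit with $q_u>0$ has $P_{u,t}(q_u)\ge\lambda$, so $\mu_u=a_{u,t}-\lambda\ge b_{u,t}q_u$. We have
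$$S_t(K)\le\sum_s(\lambda-c_s)q_s+\sum_u\mu_uq_u .$$
By Lemma 4.1(a) with the price $\lambda$, the first sum is at most $\Pi_t(K)$. If it is at least $S_t(K)/2$, take $K'=K$. Otherwise, the second sum is at least $S_t(K)/2$. We then set $K'_s=q_s$ at the entries and treat each group as follows.

Sort the exits with $q_u>0$ into buckets $\mu_u\in[\alpha,2\alpha)$, where $\alpha$ is a power of two. The weight of a bucket is $\sum\mu_uq_u/2$. For some $j$, the $j$th largest weight $w$ satisfies $jw\ge\sum_{u\in V_i}\mu_uq_u/(2H_m)$.

Keep the $j$ heaviest buckets, and let $\alpha_0$ be the smallest of their values $\alpha$. Choose $K'_u\le q_u/2$ such that $\sum\mu_uK'_u$ equals $w$ in the bucket $\alpha_0$ and $w/32$ in each other kept bucket. All remaining exits get capacity zero.

Let $Q(z)$ be the sales of the group at the price $\lambda+z$. Exit $u$ fills its capacity if $z\le\mu_u/2$. At $z=\alpha_0/2$, all capacities are thus filled and $zQ(z)\ge w/4$. The seller can always switch to this price, because enough gas is available at a cost of at most $\lambda$. Every optimal $z$ therefore satisfies $zQ(z)\ge w/4$.

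For $z\ge2\alpha_0$, however, $zQ(z)\le\sum_{\alpha>z/2}zw/(32\alpha)<w/8$. So $0<z<2\alpha_0$, and the kept buckets with $\alpha\ge4\alpha_0$ fill their capacities. There are at least $j-2$ of them. Measured at the unit cost $\lambda$, each yields a surplus of at least $w/64$. The surplus of the group is hence at least $\max\{w/4,(j-2)w/64\}\ge jw/128$. Summing over the groups proves the claim. ∎

**Proof of Theorem 2.4(d)** Apply Lemma 4.4 to $K/\kappa$ with $K$ from (8), and use Lemma 4.1(c) in each period. ∎

**Proof of Theorem 2.4(c)** Let $n=k+m$. We use the clusters of entries and the near and far pairs from the first case of Proposition 4.2, whose definitions do not require $k\le m$.

Let $q$ be first-best in period $t$, with trade $x$ and average values $v_u=P_{u,t}(q_u/2)$. Its surplus is $\sum x_{su}(v_u-c_s)$, and we discard all pairs with $v_u\le c_s$. At any price up to $v_u$, exit $u$ demands at least $q_u/2$. We bound the surplus of three kinds of pairs by means of Lemma 4.1(a), using safe vectors that do not depend on $t$.

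*Near pairs into $u$.* Let $K$ be the pool with the entry $s_{X(u)}$, the single exit $u$, and size $\operatorname{cap}(s_{X(u)},u)$. By (4), the seller can sell half of the near volume at the price $v_u$. These pairs thus contribute at most $2\Pi_t(K)$.

*Far pairs into $u$ with $x_{su}\le y_s:=\operatorname{cap}(s,u)/n^2$.* We claim that $y$ defines an in-star $K$ for $\{u\}$. Sort the entries by decreasing potential under the load $y-|y|e_u$, followed by $u$. Every initial segment $A$ of entries has $y(A)\le k\operatorname{cap}(A,u)/n^2$. By Lemma 3.1(c), each of the $k$ gaps is at most $k^2/n^4$, which proves the claim. Selling half of the volume at the price $v_u$ shows that these pairs contribute at most $2\Pi_t(K)$.

*The remaining far pairs assigned to $X$.* Each has volume at least $M_X/n^2$, and their total volume is at most $2\omega_XM_X\le16nM_X$. Number their exits by decreasing $v_u$. Let $Q_j$ be the volume into the first $j$ exits, with $Q_0=0$, and let $K$ be the pool for $X$.

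The seller can charge $v_j$ to all groups and sell $Q_j/(2\omega_X)$. Hence $(v_j-c_{s_X})Q_j\le2\omega_X\Pi_t(K)$, and the contribution is at most
$$\sum_j(v_j-c_{s_X})(Q_j-Q_{j-1})\le2\omega_X\big(1+\ln(16n^3)\big)\Pi_t(K).$$

The coefficients of the profits sum to at most $4m+112k(1+\ln(16n^3))$. Sum over $t$ and apply (3) to each of the vectors. ∎

## 5 Worst-case instances

We now prove Theorem 2.5. In all instances, squared pressures lie in $[1,2]$ and the flow bounds are $\pm\Lambda_e^{-1/2}$, so that $\kappa=1$.

Most instances consist of trees, called *regions*, which are joined into one tree by arcs with $\Lambda_e=\eta^{-2}$. These arcs carry at most $\eta$. Entries and exits that are not needed are attached as leaves by such arcs, and those entries have costs above all intercepts.

We let $\eta\to0$ and consider TSO decisions whose welfare is within $\eta$ of the supremum. Nominations and prices are bounded. Along a subsequence they converge, and the capacities converge in $[0,\infty]$. In the limit, (O) holds, and each region is balanced and transportable on its own. It suffices to compare the limiting welfare with the limiting first-best welfare.

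### 5.1 Equal intercepts and fixed capacities

In each period, all exits have the same intercept $a_t$. Some exits of one region are *active* and have slope $\eta$. All others have slope $1/\eta$ and buy nothing in the limit. The entries of the regions have distinct costs. The limit has two further properties.

**(L1)** *In each period, all active exits are at capacity, or all entries with $c_s<a_t$ are at capacity.*

Otherwise, an active exit and such an entry both have slack greater than some $\delta>0$. The price in the group of that exit can be taken to be $a_t-O(\eta)$. Lowering it by at most $\eta\delta$ sells $\delta$ more units. The profit rises by $\delta(a_t-c_s)-O(\eta)>0$, a contradiction.

**(L2)** *At most one region ever trades.*

Suppose entries $s$ and $s'$ of different regions are both used, with $c_s<c_{s'}$. In a period in which $s'$ is used, the region of $s$ has no active exit, so $q_s=0$. Then (O) gives $K_s=0$, a contradiction.

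Each region contains a path $v_0,\dots,v_J$ whose $j$th arc has $\Lambda_e=4^j$.

**Case $k\le m$.** Let $r=\lfloor(m/k)^{1/3}\rfloor$ and $J=r^2$. There are $k$ regions. In region $i$, the node $v_0$ is an entry with cost $1+i/k$. For each $j\ge1$, we attach $r$ exits *of level $j$* to $v_j$ by arcs with $\Lambda_e=4^j$.

Every exit of level $j$ has a period in which it alone is active and $a_t=2+2^j$. Moreover, for every region and every $j$, there is a *test period* with $a_t=3$ in which the exits of levels at least $j$ in that region are active. The amount $2^{-j-1}$ can be sent to an exit of level $j$, so the limiting first-best welfare is at least $kr^3/2$.

In the trading region, let $M$ be the entry capacity and $Q_j$ the total capacity of the exits of levels at least $j$. Let $j^*\le J+1$ be the smallest index with $Q_{j^*}\le M$. By (L1), test period $j^*$ fills all capacities of levels at least $j^*$. The pressure bounds then give $\sum_{j\ge j^*}4^jQ_j^2\le1$. The individual periods of these exits thus yield at most
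$$\sum_{j\ge j^*}2^{j+1}Q_j\le2\sqrt J=2r .$$

If $j^*>1$, test period $j^*-1$ sends $M$ through arc $j^*-1$, so $M\le2^{1-j^*}$. The individual periods of the lower levels yield at most $r\sum_{j<j^*}2^{j+1}M\le4r$. The test periods yield at most $\sum_j2\cdot2^{-j}\le2$. The welfare is at most $8r$, and the ratio is at least $kr^2/16\ge\Phi/64$.

**Case $k>m$.** Let $J=\lfloor k/m\rfloor$. There are $m$ regions. In region $i$, the node $v_0$ is an exit, and $v_j$ is an entry with cost $c_{i,j}=J+1-j+i/(m+1)$ for $j\ge1$. For each $(i,j)$, there are $2^j$ periods in which the exit of region $i$ is active and $a_t=c_{i,j}+1$. Sending $2^{-j-1}$ from $v_j$ shows that the limiting first-best welfare is at least $mJ/2$.

In the trading region, let $M$ be the exit capacity, $K_l$ the capacity of $v_l$, and $y_l$ its nomination in a period with $j=1$. By (L1) and (O), either $y_l=K_l$ or $y_l\ge M-\sum_{l'>l}K_{l'}$. By (O) again, $v_l$ never injects more than $y_l$ in any period.

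The pressure bounds give $\sum_l4^ly_l^2\le1$. The welfare is therefore at most
$$\sum_ly_l\sum_{j\le l}2^j(l-j+1)\le4\sum_l2^ly_l\le4\sqrt J .$$
The ratio is at least $m\sqrt J/8\ge\Phi/12$. This proves Theorem 2.5(a). ∎

### 5.2 Equal intercepts and a single period

Take one period and $r=\min\{k,m\}$ regions, each consisting of one pipe with $\Lambda_e=4^{-r}$. Region $i$ has cost $2-2^{-i}$, intercept $2$, and slope $4^{-i}$. The first-best welfare is at least $r/2$.

Let $j$ be the largest index of a region that trades in the limit. By (O), the exit of region $i\le j$ buys at most $2^{-j}4^i$ and yields a surplus of at most $2^{i-j}$. The welfare is at most $2$, which proves Theorem 2.5(b). ∎

**Corollary 5.1** *Suppose Assumptions 2.1 and 2.3 hold and the market is perfectly competitive, i.e., the nomination maximizes $\mathcal W_t$ subject to $q\le K$. Then Theorem 2.4(a) and (b) hold for arbitrary intercepts, and Theorem 2.5(a) and (b) remain true.*

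**Proof** The guarantees follow from (6) and (8), after scaling by $1/\kappa$ and perturbing as in Lemma 4.1(c). The lower bounds use the behavior of the market only through (O) and (L1). Both hold for surplus-maximizing nominations, with marginal values in place of prices. ∎

### 5.3 Arbitrary intercepts and a uniform price

In this subsection, the pipes within a region are wide enough to carry all demand. Let $c$ be the cost in the region, and let $z$ be the markup of the price over $c$. We describe an exit by numbers $\mu$ and $L$ such that it demands $L\max\{0,1-z/\mu\}$. It offers a surplus of at most $\mu L/2$ and a profit of at most $\mu L/4$. The latter is attained at $z=\mu/2$.

**Fixed capacities.** Take one star-shaped region containing all entries and exits, with all costs equal to $1$. For $u,t\in\{1,\dots,m\}$, set
$$B=9m^2,\qquad\rho_u=2-u/m,\qquad L_{u,t}=B^{u+t},\qquad\mu_{u,t}=\rho_u/L_{u,t}.$$
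Then $W^{\rm FB}\ge m^2/2$.

Fix $K$ and $t$, and let $h$ be the first exit with $K_h\ge L_{h,t}$, if there is one. We claim that no later exit buys. Otherwise, let $j>h$ be the last exit with $z<\mu_{j,t}$. Each earlier exit contributes at most $2/B$ to the profit, so the profit is at most $\rho_j/4+2m/B<\rho_h/4$. Raising the markup to $\mu_{h,t}/2$ is feasible and earns at least $\rho_h/4$, a contradiction.

Exit $h$ yields a surplus of at most $1$. Every other buying exit has $K_u<L_{u,t}$. For each $u$, there is at most one period with $L_{u,t}/B\le K_u<L_{u,t}$, and it yields at most $1$. If $K_u<L_{u,t}/B$, the exit yields at most $2/B$. Hence $W^{\rm fix}\le2m+2m^2/B\le3m$, which proves Theorem 2.5(c). ∎

**A single period.** Let $r=\lfloor m/k\rfloor$ and $B=2r^2$. Region $i\in\{1,\dots,k\}$ has one entry with cost $2i$ and exits $u=1,\dots,r$ with $L_u=B^u$ and $\mu_u=1/(uB^u)$. The first-best welfare is at least $kH_r/2$.

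If region $i$ trades in the limit, the price lies in $[2i,2i+1)$ by (O). Thus only one region trades. Let $j$ be its last exit with $z<\mu_j$. The limiting profit satisfies $\Pi\le1/(4j)+r/B\le1/j$.

For $u<j$, the seller could raise the markup to $\mu_u/2$ and still sell at least $q_u/2$ to $u$. Therefore $\mu_uq_u\le4\Pi\le4/j$. The welfare is at most $\sum_{u<j}\mu_uq_u+1\le5$, and the ratio is at least $kH_r/10$. This proves Theorem 2.5(d). ∎

## 6 Conclusion

For passive networks with costless operation and bounded $\kappa$, we have determined the order of the worst-case welfare loss of the entry-exit system. The result covers perfect competition and, under the equal intercepts of [7], monopoly. The guarantees use robust capacities, whereas the lower bounds need only realized nominations to be transportable. Relaxing robustness in the manner of [7] therefore does not improve the order of the worst case, but resetting capacities in every period does whenever $k$ and $m$ are of different orders. The same comparison applies to intermediate requirements in the spirit of [12].

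These are worst-case statements. The instances in Sect. 5 have exponentially spread data, and the instance for $k>m$ in Sect. 5.1 also has exponentially many periods. Losses in real networks may be far smaller. For arbitrary intercepts, our upper and lower bounds need not match when $k$ is close to or larger than $m$. Compressors, positive network costs, and several strategic sellers remain to be studied.
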